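# RENO: Re-Weighted Newton-Type Optimization Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning, the driver usually knows the loss function although it does not know the data. We show that this knowledge changes the optimal dependence of the number of communication rounds on the condition number $\kappa$. Our method, RENO, imposes secant equations on a weighting of possible data records instead of on a matrix. Workers send only function values and gradients.

Suppose that a record has $b$ bits and that its loss has a Lipschitz gradient. For any data distribution, RENO converges globally at a super-linear rate that is independent of the dimension. Its round complexity scales as $b^{1/3}\kappa^{2/3}$ under the Polyak-Łojasiewicz (PL) inequality, as $b^{1/5}\kappa^{2/5}$ for strongly convex objectives, and as $b^{1/3}\kappa^{1/3}$ if the losses are also convex. The optimal black-box rates are $\kappa$, $\sqrt\kappa$ and $\sqrt\kappa$.

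All three bounds are optimal, up to logarithms, among derivative-based methods. The exponent $2/3$ remains optimal when workers send arbitrary messages, including their data. The driver's work is exponential in $b$, but it can use any smaller pool of records and then competes with the best re-weighting of that pool.

## 1 Introduction

Consider the problem

$$\min_{\mathbf w\in\mathbb R^d}\Big\{f(\mathbf w)\triangleq\frac1m\sum_{i=1}^m f_i(\mathbf w)\Big\},\tag{1}$$

where a driver communicates with $m$ workers and worker $i$ holds $f_i$. In learning applications,

$$f_i(\mathbf w)=\frac1{|S_i|}\sum_{j\in S_i}\ell(\mathbf w;\mathbf x_j)\tag{2}$$

for a loss $\ell$ and records $\mathbf x_j$.

Crane and Roosta [1] designed DINO to solve (1) with messages of size $O(d)$, for any form of loss and any distribution of the data, without convexity or a Lipschitz Hessian. The purpose of such Newton-type methods is to save communication. However, the rates proved for DINO are no faster than those of gradient descent. Can a method this general provably beat the first-order rates?

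Known lower bounds suggest that it cannot, but they treat the $f_i$ as black boxes. In (2), only the records are private. We model the public part by giving the driver a *pool* of functions $\ell_1,\dots,\ell_N$, with $\ln N\le b$. We assume that some unknown weighted average of the pool matches the curvature of $f$ to within $\delta$. There are two main examples.

- **Known loss.** The pool consists of $\ell(\cdot;\mathbf x)$ for all $b$-bit records $\mathbf x$. Then $\delta=0$, however many records there are and however they are distributed.
- **Local data.** The pool consists of the losses of the driver's own $N$ records. Then $b=\ln N$, and $\delta$ is the dissimilarity that remains after the best re-weighting of those records.

### Related Work

For black-box strongly convex problems, order $\sqrt\kappa\ln(1/\varepsilon)$ gradient evaluations are necessary and sufficient [2]. The same number of rounds is necessary for a broad class of distributed methods with local solves [3]. Under the PL inequality, the first-order complexity is $\kappa\ln(1/\varepsilon)$ [4].

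DANE [5], DiSCO [6], GIANT [7] and later methods [8, 9, 10] improve on these rates when a *given* local or proxy objective resembles $f$. We use the gradient-corrected sub-problem of [5, 9], but we learn the proxy during the run.

Online-learning quasi-Newton methods attain global super-linear convergence [11] and the convex rate $\tilde O(\sqrt d/T^{5/2})$ [12]. They are the closest precedent for our approach. They learn a matrix, require a Lipschitz Hessian and have dimension-dependent rates. Preconditioners for linear systems are recovered from a dictionary of matrices in [13], and synthetic data are fitted to gradients as a heuristic in [14]. Our entropy argument is the one behind private multiplicative weights [15, 16], and our acceleration follows Monteiro and Svaiter [17].

**Table 1.** Leading terms of the round complexity for $\delta=0$, with $E=\ln(1/\varepsilon)$. The last column is smaller whenever the middle column exceeds $b$.

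| Problem class | Black box | RENO, and lower bound up to logarithms |
|---|---|---|
| PL inequality (PL) | $\kappa E$ | $b^{1/3}\kappa^{2/3}E^{2/3}$ |
| Strongly convex $f$ (SC) | $\sqrt\kappa E$ | $b^{1/5}\kappa^{2/5}E^{4/5}$ |
| Strongly convex $f$, convex pool (CP) | $\sqrt\kappa E$ | $b^{1/3}\kappa^{1/3}E^{2/3}$ |

### Contributions

1. We give a deterministic method with the rates in Table 1 (Theorem 1). It requires no Hessians and transmits no records. Its rates depend on the size of one record and not on $d$, which suits over-parameterized models.
2. We prove matching lower bounds in $\kappa$, $b$, $\delta$ and $E$ (Theorem 2). They hold for randomized methods that may evaluate derivatives of every order at many points per round.
3. For the PL class studied in [1], we prove that no protocol with messages of $\mathrm{poly}(d)$ bits improves the exponent $2/3$ (Theorem 3).

### Notation and Definitions

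Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. For a probability vector $\nu$, let $f_\nu=\sum_j\nu_j\ell_j$. Relative entropy is denoted by $\mathrm{KL}$. Given a point $\mathbf w$ and a step $\mathbf p$, let

$$D_f=f(\mathbf w+\mathbf p)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf p\rangle,\qquad \mathbf G_f=\nabla f(\mathbf w+\mathbf p)-\nabla f(\mathbf w).$$

We write $D_\nu,\mathbf G_\nu$ and $D_j,\mathbf G_j$ for the same quantities of $f_\nu$ and $\ell_j$.

A *round* is one broadcast followed by one reduce. A point $\mathbf w$ has *relative accuracy* $\varepsilon$ if $f(\mathbf w)-f^*\le\varepsilon(f(\mathbf w_0)-f^*)$, where $f^*=\min f$. As in [1], the PL inequality is

$$f(\mathbf w)-f^*\le\|\nabla f(\mathbf w)\|^2/\mu\quad\text{for all }\mathbf w.\tag{3}$$

We let $\kappa=L/\mu$, where $\mu$ is the PL or strong convexity constant.

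## 2 Derivation

The driver maintains weights $\nu$ on the pool, initially uniform. There are two hyper-parameters, $\lambda>0$ and $\theta>0$.

### Update Direction

Given a point $\mathbf w$ and a vector $\mathbf r\ne\mathbf 0$, the driver forms the model

$$M(\mathbf p)=\langle\mathbf r,\mathbf p\rangle+D_\nu+\tfrac\lambda2\|\mathbf p\|^2,\qquad\nabla M(\mathbf p)=\mathbf r+\mathbf G_\nu+\lambda\mathbf p.$$

Here $D_\nu$ replaces the quadratic term of a Newton model. Since $M$ may be unbounded below, we ask only for the following.

> **Condition 1 (Inexactness Condition).** The step satisfies $M(\mathbf p)\le0$ and at least one of
> $$\text{(i) }\ \|\nabla M(\mathbf p)\|\le\lambda\|\mathbf p\|/4,\qquad\text{(ii) }\ \|\mathbf p\|\ge4\|\mathbf r\|/\lambda.$$

Gradient descent on $M$ finds such a step without communication. Start at $\mathbf 0$ and use step-size $1/L'$, where $L'=L+\lambda$. While (i) and (ii) both fail, we have $\|\nabla M\|\ge\lambda\|\mathbf r\|/(5L')$ and $M\ge-8L'\|\mathbf r\|^2/\lambda^2$. Hence $O((L'/\lambda)^4)$ iterations suffice.

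### Weights

One round gives $f$ and $\nabla f$ at $\mathbf w+\mathbf p$. The driver then makes the smallest change to its weights that satisfies the secant conditions:

$$\nu^+=\arg\min_{\nu'}\Big\{\mathrm{KL}(\nu'\|\nu):\ |D_{\nu'}-D_f|\le\tfrac\delta2\|\mathbf p\|^2,\ \|\mathbf G_{\nu'}-\mathbf G_f\|\le\delta\|\mathbf p\|\Big\}.\tag{4}$$

This is a convex program over probability vectors of length $N$. The step is accepted if the weights moved little.

> **Algorithm 1 (RENO).**
>
> **Step**$(\mathbf w,\mathbf r)$. If $\mathbf r=\mathbf 0$, return $\mathbf w$. Otherwise repeat the following *trial*.
> 1. Find $\mathbf p$ satisfying Condition 1.
> 2. Obtain $f$ and $\nabla f$ at $\mathbf w+\mathbf p$, and compute $\nu^+$ by (4).
> 3. Accept the trial if $\mathrm{KL}(\nu^+\|\nu)\le\theta$. In either case, replace $\nu$ by $\nu^+$.
> 4. If the trial was accepted, return $\mathbf w+\mathbf p$.
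>
> **Plain version.** Iterate $\mathbf w_{t+1}=\mathbf{Step}(\mathbf w_t,\nabla f(\mathbf w_t))$.
>
> **Accelerated version**, with inner length $K$. Let $a=\sqrt{\mu/\lambda}$ and $\mathbf y_0=\mathbf z_0=\mathbf w_0$. For $t=0,1,\dots$:
> 1. Let $\mathbf w=(\mathbf y_t+a\mathbf z_t)/(1+a)$, obtain $f$ and $\nabla f$ there, and set $\mathbf u=\mathbf w$.
> 2. Repeat $K$ times: $\mathbf u\leftarrow\mathbf{Step}(\mathbf u,\nabla f(\mathbf u)+\lambda(\mathbf u-\mathbf w))$.
> 3. Let $\mathbf y_{t+1}=\mathbf u$ and $\mathbf z_{t+1}=\big(\mathbf z_t+a\mathbf u-\frac a\mu\nabla f(\mathbf u)\big)/(1+a)$.

## 3 Analysis

> **Assumption 1 (Smooth Pool).** The functions $f,\ell_1,\dots,\ell_N$ are $L$-smooth, $f$ attains its minimum, and $b\ge\max\{1,\ln N\}$. There is a probability vector $\pi$ such that $f-f_\pi$ is $\delta$-smooth, where $0\le\delta\le L$.

The driver does not know $\pi$. In contrast to [1], smoothness is required of each record's loss, and second derivatives need not exist.

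> **Theorem 1 (Convergence of RENO).** Suppose that Assumption 1 holds. Fix $T\ge1$ and let $\theta=b/T$. Then $T$ calls of Step take at most $3T+1$ rounds in total. With $\Delta=f(\mathbf w_0)-f^*$, the following hold.
>
> (a) For $\lambda=4\delta+4L\sqrt{2b/T}$, the plain version has $\min_{t\le T}\|\nabla f(\mathbf w_t)\|^2\le6\lambda\Delta/T$. Under (3),
> $$f(\mathbf w_T)-f^*\le\big(1+\mu/(6\lambda)\big)^{-T}\Delta.$$
>
> (b) If $f$ is $\mu$-strongly convex, then the accelerated version, with the same $\lambda$ and $K=1$, has
> $$f(\mathbf y_t)-f^*\le2\big(1+\sqrt{\mu/\lambda}\big)^{-t}\Delta\qquad\text{for }t\le T/K.\tag{5}$$
>
> (c) If in addition every $\ell_j$ is convex, then (5) holds with $\lambda=16\delta+400Lb/T$ and $K=\lceil4\ln(2+L/\lambda)\rceil$.

*Proof.* The constraint set in (4) is closed and convex, and it contains $\pi$. The Pythagorean inequality for entropy projections [18] therefore gives

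$$\mathrm{KL}(\pi\|\nu^+)\le\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\nu^+\|\nu).$$

Initially $\mathrm{KL}(\pi\|\nu)\le b$, so at most $b/\theta=T$ trials are rejected. At most $T$ trials are accepted, and there are at most $T+1$ other evaluations.

Consider an accepted trial and let $s=\|\mathbf p\|$. Pinsker's inequality gives $\|\nu^+-\nu\|_1\le\sqrt{2\theta}$. Also, $|D_j|\le Ls^2/2$ and $\|\mathbf G_j\|\le Ls$. Since $\nu^+$ is feasible in (4), the value of $\lambda$ in (a) and (b) yields

$$|D_f-D_\nu|\le\lambda s^2/8,\qquad\|\mathbf G_f-\mathbf G_\nu\|\le\lambda s/4.\tag{6}$$

*Part (a).* With $\mathbf r=\nabla f(\mathbf w)$, the inequality $M(\mathbf p)\le0$ and (6) give

$$f(\mathbf w+\mathbf p)\le f(\mathbf w)-\tfrac38\lambda s^2.\tag{7}$$

If (i) holds, then

$$\|\nabla f(\mathbf w+\mathbf p)+\lambda\mathbf p\|=\|\nabla M(\mathbf p)+\mathbf G_f-\mathbf G_\nu\|\le\lambda s/2,\tag{8}$$

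so $\|\nabla f(\mathbf w+\mathbf p)\|\le3\lambda s/2$. If (ii) holds, then $\|\nabla f(\mathbf w)\|\le\lambda s/4$. In both cases,

$$f(\mathbf w_t)-f(\mathbf w_{t+1})\ge\min\{\|\nabla f(\mathbf w_t)\|^2,\|\nabla f(\mathbf w_{t+1})\|^2\}/(6\lambda).$$

Summing over $t$ proves the first claim. Under (3), the right-hand side is at least $\mu(f(\mathbf w_{t+1})-f^*)/(6\lambda)$, which proves the second.

*Acceleration.* We show that (5) holds provided that each inner loop ends with

$$\|\nabla f(\mathbf u)+\lambda(\mathbf u-\mathbf w)\|\le\lambda\|\mathbf u-\mathbf w\|.\tag{9}$$

With $\mathbf g=\nabla f(\mathbf u)$, this says that $\langle\mathbf g,\mathbf w-\mathbf u\rangle\ge\|\mathbf g\|^2/(2\lambda)$. The point $\mathbf z_{t+1}$ minimizes

$$q(\mathbf z)=\tfrac\mu2\|\mathbf z-\mathbf z_t\|^2+a\big[f(\mathbf u)+\langle\mathbf g,\mathbf z-\mathbf u\rangle+\tfrac\mu2\|\mathbf z-\mathbf u\|^2\big].$$

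Drop the last square, minimize, and use $f(\mathbf y_t)\ge f(\mathbf u)+\langle\mathbf g,\mathbf y_t-\mathbf u\rangle$. This gives

$$f(\mathbf y_t)+q(\mathbf z_{t+1})\ge(1+a)\big[f(\mathbf u)+\langle\mathbf g,\mathbf w-\mathbf u\rangle\big]-\frac{\|\mathbf g\|^2}{2\lambda}\ge(1+a)f(\mathbf u).$$

At the minimizer $\mathbf w^*$ of $f$, strong convexity gives

$$q(\mathbf z_{t+1})+\tfrac{(1+a)\mu}2\|\mathbf w^*-\mathbf z_{t+1}\|^2=q(\mathbf w^*)\le\tfrac\mu2\|\mathbf w^*-\mathbf z_t\|^2+af^*.$$

Hence $f(\mathbf y_t)-f^*+\frac\mu2\|\mathbf z_t-\mathbf w^*\|^2$ shrinks by the factor $1+a$ at each iteration. Its initial value is at most $2\Delta$, so (5) follows.

*Part (b).* By convexity and (7), $\frac38\lambda s^2\le\|\mathbf r\|s$. This excludes (ii). Thus (8) holds, and it implies (9).

*Part (c).* Now $D_\nu\ge0$, so $M(\mathbf p)\le0$ implies $s\le2\|\mathbf r\|/\lambda$ and $D_\nu\le\|\mathbf r\|^2/(2\lambda)$. In particular, (i) holds. Convexity and smoothness give $\|\mathbf G_j\|^2\le2LD_j$, and hence

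$$\sum_j\nu_j\|\mathbf G_j\|^2\le L\|\mathbf r\|^2/\lambda.$$

Let $d_j=(\nu_j^+)^{1/2}-\nu_j^{1/2}$. In an accepted trial, $\sum_jd_j^2\le\mathrm{KL}(\nu^+\|\nu)\le\theta$. Since $|\nu_j^+-\nu_j|\le2\nu_j^{1/2}|d_j|+d_j^2$, the Cauchy–Schwarz inequality gives

$$\|\mathbf G_{\nu^+}-\mathbf G_\nu\|\le\big(2\sqrt{\theta L/\lambda}+2\theta L/\lambda\big)\|\mathbf r\|\le\|\mathbf r\|/8.$$

The next residual is $\nabla M(\mathbf p)+\mathbf G_f-\mathbf G_\nu$. Its norm is at most $\lambda s/4+\delta s+\|\mathbf r\|/8\le\frac34\|\mathbf r\|$.

The first and last residuals of an inner loop therefore satisfy $\|\mathbf r_K\|\le\lambda\|\mathbf r_0\|/(L+2\lambda)$. Smoothness gives $\|\mathbf r_0\|\le\|\mathbf r_K\|+(L+\lambda)\|\mathbf u-\mathbf w\|$. Together these imply (9). ∎

When $\delta=0$, the parameter $\lambda$ tends to zero as $T$ grows, so the error bounds decay faster than any geometric sequence. To express them as round complexities, define

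$$\begin{aligned}
R_{\rm PL}&=(\delta/\mu)E+\min\{\kappa E,\ b^{1/3}\kappa^{2/3}E^{2/3}\},\\
R_{\rm SC}&=\sqrt{\delta/\mu}\,E+\min\{\sqrt\kappa E,\ b^{1/5}\kappa^{2/5}E^{4/5}\},\\
R_{\rm CP}&=\sqrt{\delta/\mu}\,E+\min\{\sqrt\kappa E,\ b^{1/3}\kappa^{1/3}E^{2/3}\}.
\end{aligned}$$

> **Corollary 1 (Round Complexity).** Under Assumption 1, relative accuracy $\varepsilon\le1/2$ is attainable in $O(E+R)$ rounds for the classes PL and SC, and in $O((E+R)\ln(2+E+R))$ rounds for CP. Here $R$ is the corresponding quantity above.

*Proof.* If the minimum is attained by its first entry, use gradient descent or its accelerated version [2]. Otherwise, use $1/\ln(1+x)\le1+1/x$ in Theorem 1. Up to constants, it suffices that $T/K$ exceed the sum of $E$, the $\delta$-term of $R$, and respectively $E\kappa(b/T)^{1/2}$, $E\sqrt\kappa\,(b/T)^{1/4}$ or $E\sqrt\kappa\,(b/T)^{1/2}$. Here $K=1$ in the first two cases and $K=O(\ln(2+T))$ in the third. Solving for $T$ gives the claim. ∎

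## 4 Lower Bounds

Throughout this section, $m=2$ and $\mathbf w_0=\mathbf 0$. Methods know the entire pool, may be randomized and have unlimited computation. Both lower bounds use a form of random access code, which stores a long bit string, with small amplitude, in an average of short records.

> **Lemma 1 (Encoding).** Split an index set into $\beta$ blocks of size at most $2^p$, and let $\sigma\ge1$ be an integer. There is a set $\mathcal C$ of at most $(2^{p+1}+1)^\beta$ vectors with entries in $\{-1,0,1\}$ with the following property. For every $0/1$ vector $\boldsymbol\xi$ with at most $\sigma$ ones per block, $\boldsymbol\xi/\lceil\sqrt\sigma\rceil$ is a rational convex combination of $\mathcal C$. The same holds with entries in $\{0,1\}$ if $\lceil\sqrt\sigma\rceil$ is replaced by $\sigma$.

*Proof.* By taking products, it suffices to treat one block. Identify it with a subset of $\mathbb F_2^p$. By Parseval's identity and Cauchy–Schwarz, the Fourier coefficients of $\boldsymbol\xi$ have absolute sum at most $\sqrt\sigma$. So take $\mathbf 0$ and the characters with both signs. For the second claim, take $\mathbf 0$ and the coordinate vectors. ∎

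### Derivative-Based Methods

In one round of a *derivative-based method*, each worker adaptively queries its own $f_i$ at up to $Q$ points. A query reveals the germ of $f_i$ at that point, and hence every derivative that exists there. All answers are then shared. This model includes RENO, DINO, GIANT, DiSCO, and DANE with a full-gradient local solver.

> **Theorem 2 (Optimality of RENO).** There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge C$, $4\ln\kappa\le E\le\sqrt\kappa$, $Q\ge1$, $J=\lceil\log_2(\kappa^6Q)\rceil$ and $b\ge3J$. For each of the three classes, there are a dimension and a pool for which every derivative-based method needs at least $cR/J^2-1$ rounds, on some instance satisfying Assumption 1, to reach relative accuracy $\varepsilon$ with probability $1/2$.

The proof adapts the chains of [2, 4, 19, 20] and hides them along a path in a graph of bounded degree.

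Fix integers $k\ge2$ and $n\ge1$, and let $r_t=(1-1/k)^t$. *Nodes* are strings of $J$ bits. An *edge* $e$ is a string of $J+1$ bits, joining its prefix $e^-$ to its suffix $e^+$. Hidden bits $s_1,\dots,s_n$, with $s_t=0$ for $t\le0$, define edges $e_t=(s_{t-J},\dots,s_t)$ and nodes $a_t=e_t^+$.

The variable is $\mathbf w=(\mathbf v_1,\dots,\mathbf v_n)$, where each layer $\mathbf v_t$ has one coordinate per node. Let $\mathbf 1_a$ be the coordinate vector of node $a$. We fix $\mathbf v_0=\mathbf 1_{a_0}$ and write $\mathbf z_t=\mathbf v_t/r_t$.

> **Lemma 2 (Chains).** There are two choices of functions $P$, $W$ and links $H_{t,e}$ such that, for all $s$ and all $\gamma\in(0,1]$, the following hold with $F_s=P+W/\gamma+\sum_{t=1}^nH_{t,e_t}$.
>
> (a) $P$, $W$ and every $\sum c_{t,e}H_{t,e}$ with $|c_{t,e}|\le1$ are $O(1)$-smooth.
>
> (b) For each $\mathbf w$ and $t$, all but at most $512k^2$ links $H_{t,e}$ vanish near $\mathbf w$.
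>
> (c) If $\mathbf w$ has relative accuracy less than $r_n^2/(8k^2)$ for $F_s$, then $\|\mathbf z_n\|\le3$ and $\mathbf z_n[a_n]\ge1/2$.
>
> (d) In the first choice, $F_s$ satisfies (3) with constant $\Omega(1/k)$. In the second, $P$ is $1/(2k^2)$-strongly convex, and $W+\sum c_{t,e}H_{t,e}$ is convex for all $c_{t,e}\in[0,1]$.

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ up to $3$ and to $0$ from $4$ on. Let $A$ be a large absolute constant.

*First choice.* Let $\psi$ be smooth and non-decreasing, equal to $0$ up to $1/4$ and to $1$ from $1/2$ on. Let $B(y)=1/(1+(y-1)^2)$, and set

$$P=\sum_tr_t^2,\qquad W=A\sum_tr_t^2(\|\mathbf z_t\|-2)_+^2,$$

$$H_{t,e}=-r_t^2\,\chi(\|\mathbf z_{t-1}\|)\,\psi(\mathbf z_{t-1}[e^-])\,B(\mathbf z_t[e^+]).$$

A link vanishes near $\mathbf w$ unless $\|\mathbf z_{t-1}\|\le4$ and $\mathbf z_{t-1}[e^-]\ge1/4$. This leaves at most $512$ links for each $t$. Each is $O(1)$-smooth and involves two adjacent layers, so (a) and (b) hold.

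The minimum of $F_s$ is $0$, attained at $\mathbf z_t=\mathbf 1_{a_t}$, and $F_s(\mathbf 0)\le k$. If the conclusion of (c) fails, the $n$th terms contribute at least $r_n^2/5$. This proves (c).

For (d), let $y_t=\mathbf z_t[a_t]$ and $\mathbf q_t=r_t^{-2}\nabla_{\mathbf z_t}F_s$, so that $\|\nabla F_s\|^2=\sum_tr_t^2\|\mathbf q_t\|^2$. Let $\boldsymbol\omega_t$ be the part of $\mathbf q_t$ due to $W/\gamma$. It is a non-negative multiple of $\mathbf z_t$, and the rest of $\mathbf q_t$ is $O(1)$. There are two cases.

- If $\|\mathbf z_t\|>3$, then $\|\mathbf q_t\|\ge\|\boldsymbol\omega_t\|/2\ge1$, because $A$ is large.
- If $\|\mathbf z_t\|\le3$, then $\mathbf q_t=\boldsymbol\omega_t-\alpha_t\mathbf 1_{a_t}$, where each adjacent link contributes to $\alpha_t$ with the sign of $1-y_t$. When $\alpha_t>0$ and $\boldsymbol\omega_t\ne\mathbf 0$, we have $y_t/\|\mathbf z_t\|\le1/2$. It follows that $\|\mathbf q_t\|^2\ge(\alpha_t^2+\|\boldsymbol\omega_t\|^2)/2$.

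In both cases, the $t$th term of $W/\gamma$ is $O(r_t^2\|\mathbf q_t\|^2)$.

Call $t$ *regular* if $\|\mathbf z_t\|\le3$ and $y_t\ge1/2$. The index $0$ is regular. If $t-1$ is regular and $\|\mathbf z_t\|\le3$, then $|\alpha_t|\ge|B'(y_t)|=\Omega(|y_t-1|)$, and so

$$r_t^2+H_{t,e_t}\le r_t^2(y_t-1)^2=O(r_t^2\|\mathbf q_t\|^2).$$

At the first irregular index $\tau$, if there is one, these bounds give $\|\mathbf q_\tau\|=\Omega(1)$. The terms $r_t^2+H_{t,e_t}$ with $t\ge\tau$ sum to at most $kr_\tau^2$. Thus $F_s\le O(k)\|\nabla F_s\|^2$.

*Second choice.* Let $\mathbf Z_t=(\mathbf z_{t-1},\mathbf z_t)$, and set

$$P=\frac{\|\mathbf w\|^2}{4k(k-1)}+\frac{\|\mathbf v_n\|^2}{4k},\qquad W=A\sum_tr_t^2(\|\mathbf Z_t\|-2)_+^2,$$

$$H_{t,e}=\tfrac12\chi(\|\mathbf Z_t\|)\Big(\mathbf v_{t-1}[e^-]-\mathbf v_t[e^+]-\frac{r_{t-1}}{2k}\Big)_+^2.$$

View $r_t^{-2}\sum_ec_{t,e}H_{t,e}$ as a function of $\mathbf Z_t$. Without the cutoff it is $O(1)$-smooth, since each coordinate occurs in two terms, and it vanishes near the origin. It therefore remains $O(1)$-smooth with the cutoff. This proves (a).

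For $c_{t,e}\ge0$, this function is convex on $\|\mathbf Z_t\|<3$. On $\|\mathbf Z_t\|>5/2$, the Hessian of $A(\|\mathbf Z_t\|-2)_+^2$ is at least $2A/5$, which outweighs any negative curvature. This proves (d).

A link vanishes near $\mathbf w$ unless $\|\mathbf Z_t\|\le4$ and one of its two coordinates in $\mathbf Z_t$ has magnitude at least $1/(4k)$. This proves (b).

Finally, the minimizer of $F_s$ is $\mathbf v_t=r_t\mathbf 1_{a_t}$, because

$$-\frac{r_{t-1}}{2k}+\frac{r_t}{2k}+\frac{r_t}{2k(k-1)}=0.$$

If the conclusion of (c) fails, then $\mathbf w$ is at distance at least $r_n/2$ from the minimizer, and its gap is at least $r_n^2/(16k^2)$. The initial gap is at most $1/2$, which proves (c). ∎

*Proof of Theorem 2.* Use the first chain for PL and the second for SC and CP. Let $\beta=\lfloor b/(3J)\rfloor$. For a small absolute constant $c_0$, let $k$ be the integer part of

$$c_0\min\{\kappa,(\kappa^2\beta/E)^{1/3}\},\qquad c_0\min\{\sqrt\kappa,(\kappa^2\beta/E)^{1/5}\},\qquad c_0\min\{\sqrt\kappa,(\kappa\beta/E)^{1/3}\},$$

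respectively. Let $n=\lfloor kE/6\rfloor$ and $\sigma=\lceil n/\beta\rceil$. Then $k\ge2$, $n\le\kappa^{3/2}$ and $r_n^2/(8k^2)\ge\sqrt\varepsilon/(8k^2)>\varepsilon$.

*The instance.* Group the links into at most $\beta$ blocks of at most $\sigma$ layers, and apply Lemma 1 with $p=2J+1$. For PL and SC, use the signed set and $2\gamma=1/\lceil\sqrt\sigma\rceil$. For CP, use the $0/1$ set and $2\gamma=1/\sigma$. The pool is

$$\Big\{\gamma P+W+\sum c_{t,e}H_{t,e}:\ \mathbf c\in\mathcal C\Big\}.$$

It has at most $e^b$ members. They are $O(1)$-smooth, and they are convex in the case CP.

Separately, cut the layers into *segments* of length $J$, owned alternately by the two workers. Let $f_i=\gamma P+W+2\gamma\sum H_{t,e_t}$, where the sum runs over the layers owned by worker $i$. By Lemma 1, $f_i$ is an average of pool functions, and $f=\gamma F_s$.

The condition number is $O(k\sqrt\sigma)$, $O(k^2\sqrt\sigma)$ or $O(k^2\sigma)$, respectively. Each is at most $\kappa$ when $c_0$ is small. After scaling, the instance lies in the required class, even with $\delta=0$.

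*Progress per round.* Draw $s$ uniformly, fix the method's random seed, and suppose that it uses $T\le n/J-1$ rounds. Consider an idealized run in which queries in round $j$ are answered with all links beyond segment $j$ deleted.

In that round, the queries of the owner of segment $j$ depend only on $s_1,\dots,s_{jJ}$, and its deleted links have $t>(j+1)J$. The queries of the other worker depend only on $s_1,\dots,s_{(j-1)J}$, and its deleted links have $t>jJ$. In either case, $a_t$ is uniform and independent of the query. By Lemma 2(b), a given deleted link affects a given query with probability at most $512k^22^{-J}$. If this never happens, the real and idealized runs coincide.

The idealized output is independent of $a_n$, and at most $36$ nodes satisfy the conclusion of Lemma 2(c). The success probability is therefore at most $(1024k^2n^2Q+36)2^{-J}<1/2$. So more than $n/J-1$ rounds are needed, which gives the second term of $R$.

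*The $\delta$-term.* Take $\gamma=1/2$ and $k=\lfloor c_0\delta/\mu\rfloor$ for PL, or $k=\lfloor c_0\sqrt{\delta/\mu}\rfloor$ otherwise. Scale $f$ to be $\delta$-smooth and use the pool $\{0\}$. The same argument applies if $k\ge2$. If $k<2$, the $\delta$-term is $O(E)$ and is dominated by the second term. ∎

### Arbitrary Messages

Theorem 2 does not let workers inspect or transmit their records. For the PL class, we now remove this restriction.

> **Theorem 3 (Optimality Among All Protocols).** For each $\eta\in(0,1)$ there are $C,\varepsilon_0>0$ such that the following holds. For $\kappa\ge C$ and $b\ge\ln\kappa$, there is a pool of at most $e^b$ functions, each $L$-smooth, in dimension $d\le C\ln^3\kappa$, with this property.
>
> Let each worker hold a data set of pool members, with $f$ satisfying (3). Suppose that the driver queries the germs of $f_1,f_2$ at $T$ points, receives $B$ further bits of any kind, and reaches relative accuracy $\varepsilon_0$ with probability $3/4$ on every such instance. Then
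> $$T+B\ge\min\{\kappa,\ b^{1/3}\kappa^{2/3}\}^{1-\eta}.$$

We build an objective whose minimization solves a hard search problem. Lifting was applied to local search in [21], and our tree of checkable secrets is inspired by the use of proofs of sequential work in [22].

*Proof.* Notation is local to this proof. Fix a large power of two $n$, depending on $\eta$, and let $h$ be large. Implied constants may depend on $n$ but not on $h$.

*Step 1: a search problem.* For $0\le j<h$, the nodes at level $j$ are the strings $v\in[n]^{h-j}$. For $j\ge1$, the children of $v$ are $(v,1),\dots,(v,n)$. Each node has a secret $\sigma_v\in[n]^j$.

Table $j$ has a cell for every $(v,c)\in[n]^h$. The cell is blank unless $c=\sigma_v$, in which case it holds a mark and a *share* in $\mathbb Z_n^{j+1}$. The shares of the children of $v$ sum to $\sigma_v$ modulo $n$. The task is to find the secrets of the $n$ top nodes. On malformed tables, any answer is allowed.

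Draw the secrets independently and uniformly, and draw the shares uniformly subject to their sums. Consider a deterministic algorithm that reads $q$ cells, including the $n$ cells named by its answer. Let $q_v$ be the number of cells of node $v$ that it reads.

Call $v$ *lucky* if its marked cell is read while the marked cell of some child is unread. A leaf is lucky when its cell is read. Any $n-1$ shares are independent of the sum of all $n$. Hence, while the marked cells of $v$ and of some child are both unread, $\sigma_v$ is conditionally uniform on the unread cells of $v$.

Each read made while at least half of the cells of $v$ are unread thus makes $v$ lucky with probability at most $2n^{-j}$. Adding $\Pr(q_v>n^j/2)$ gives $\Pr(v\text{ is lucky})\le4n^{-j}\,\mathbb Eq_v$.

On success, every leaf is at or below a lucky node, and a node at level $j$ covers $n^j$ leaves. So $n^h\Pr(\text{success})\le4q$, and the randomized query complexity is $\Omega(n^h)$.

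We now use the following case of [23, Theorem 1.2]. Take a search problem on $N_0$ bits with randomized query complexity $q$ at error $1/3$. Replace each bit by the inner product modulo $2$ of two strings of length $c\log N_0$, one held by each party, where $c$ is a large constant. Then public-coin protocols with error $1/4$ need $\Omega(q-O(1))$ bits.

Cell $c$ of table $j$ is thereby encoded by $\boldsymbol\xi_{j,c}\in\{0,1\}^M$ with $M=O(h^2)$. Each worker holds half of these bits, and the task requires $\Omega(n^h)$ bits of communication.

*Step 2: the objective.* Let $S(t)=1/(1+e^{1/t-1/(1-t)})$ on $(0,1)$, extended by $0$ and $1$. This function is smooth, and $S'\ge S(1-S)$. Define

$$\psi(\mathbf x)=\prod_lS(2-8|x_l|),\qquad\tilde\psi(\mathbf x)=\prod_lS(3-8|x_l|),\qquad\Theta(\mathbf x)=\sum_{c\in[n]^{\dim\mathbf x}}\psi(\mathbf x-c).$$

All three equal $1$ on the empty vector. Let $\rho(t)=\int_{-\infty}^tS(4u+\frac12)\,du$ and $\omega(t)=\rho(t)-\rho(t-1)$. Then $0\le\omega\le1$, and $\omega(t)\ge1/8$ for $t\ge1/8$.

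Level $j$ has a clock $\tau_j\in\mathbb R$. For each $i\in[n]$, it also has a register $\mathbf x_{j,i}\in\mathbb R^j$ and a buffer $\mathbf y_{j,i}\in\mathbb R^M$. Thus $d=O(h^3)$.

Slot $(j,i)$ has the address $\boldsymbol\alpha=(\tau_{h-1},\dots,\tau_{j+1},i,\mathbf x_{j,i})$, and it is *live* if $\Theta(\boldsymbol\alpha)>0$. Let $\mathbf Y_{j,i}=\sum_c\tilde\psi(\boldsymbol\alpha-c)\boldsymbol\xi_{j,c}$. For a live slot, this is the encoding of the nearest cell.

Given any $n$ cell encodings $\zeta_1,\dots,\zeta_n$, let

$$V_i=\mathrm{mark}(\zeta_i)\,\Theta(\mathbf x_{j,i}),\qquad W_{j,i}=V_1\cdots V_i,\qquad A_j=\Theta(\tau_{h-1},\dots,\tau_{j+1}).$$

Let $\hat\sigma\in[n]^{j+1}$ be the sum of their shares modulo $n$, and let $\iota$ be the integer nearest to $\tau_{j+1}$. Define

$$G_j=A_j\Big[2\sum_{i=1}^nW_{j,i}\,\omega(\tau_j-i)+\frac{W_{j,n}}{1+\|\mathbf x_{j+1,\iota}-\hat\sigma\|^2}\Big].$$

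The last term is omitted at the top level, and $G_j=0$ where $A_j=0$. The first term lets the clock pass verified secrets. The second guides a register of the next level to its secret.

A bar denotes expectation when the bits of $\zeta_i$ are independent, with means $S(2y-\frac12)$ for the corresponding coordinates $y$ of $\mathbf y_{j,i}$. Let $U\ge2n+2$ be smooth and bounded with bounded derivatives, with $U'(\tau)=2\rho'(\tau-1)-1$ on $[-1,n+3]$. Let $\varphi(t)=\sqrt{1+t^2}-1$, and set

$$\Gamma=(1-2\bar W_{h-1,n})_+^2,\qquad\Phi=\sum_j\Lambda^j\big(U(\tau_j)-\bar G_j\big),$$

$$\Psi=\Gamma\Phi+K\sum_j\Lambda^j\Big[\sum_u\mathrm{dist}(u,[0,n+2])^2+\sum_y\varphi(y-Y)\Big].$$

Here $u$ ranges over all scalar variables of level $j$, $y$ ranges over its buffer coordinates, and $Y$ is the matching coordinate of $\mathbf Y_{j,i}$.

Since $|\partial_{\tau_j}G_l|$ is at most an absolute constant times $n$, we can take $\Lambda=C_0n$, with $C_0$ absolute, so that

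$$\sum_{l<j}\Lambda^l|\partial_{\tau_j}G_l|\le\Lambda^j/4.\tag{10}$$

Every partial derivative of $\Gamma\Phi$ at level $j$ is $O(\Lambda^j)$. We take the constant $K$ much larger than this implied constant.

We have $\min\Psi=0$, attained with correct top registers, $\mathbf y=\mathbf Y$, and the other variables in $[0,n+2]$. Also, $\Psi(\mathbf 0)=O(\Lambda^h)$ and $\Phi\ge\Lambda^{h-1}$.

If $\Psi<\Lambda^{h-1}$, then $|y-Y|<1/4$ in all top buffers, and $\bar W_{h-1,n}>0$. Rounding the top registers then gives their secrets. Hence a constant relative accuracy $\varepsilon_0$ solves the search problem.

*Step 3: the PL inequality.* Let $g$ be the maximum of $\Lambda^{-j}|\partial_u\Psi|$ over all levels $j$ and variables $u$ of level $j$. We claim that

$$\Psi\le h^{O(1)}\Lambda^hg^2.\tag{11}$$

The derivative in $u$ shows that $\mathrm{dist}(u,[0,n+2])=O(g+M)$. So $\Psi\le h^{O(1)}\Lambda^h(1+g)^2$, and we may assume that $g<h^{-5}$.

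In a buffer coordinate, both penalties have derivatives with the sign of $y-Y$. As $K$ is large, it follows that $|y-Y|<1/4$. For a live slot, $\zeta_i$ is then the true encoding and is locally independent of the buffer. For any other slot, $\zeta_i$ enters only through multiples of $A_j\Theta(\mathbf x_{j,i})$, which vanishes together with its gradient.

Hence $\Gamma\Phi$ has zero derivative in every buffer coordinate, and $K|\varphi'(y-Y)|\le g$. We may now drop the bars and the $\varphi$ terms. What remains has partial derivatives at most $g'\Lambda^j$ at level $j$, where $g'=O(h^2g)=O(h^{-3})$. In particular, all variables lie in $[-1,n+3]$.

Suppose that $W_{h-1,n}<1/4$, so that $\Gamma\ge1/4$. We show by induction on $j$ that $A_j=1$ implies $W_{j,n}\ge1/4$. Since $A_{h-1}=1$, this is a contradiction.

The case $j=0$ holds because every leaf cell is marked. Let $j\ge1$ and $A_j=1$. The higher clocks identify the node of each slot $i$, with secret $\sigma_i$, and $V_i$ agrees with $\psi(\mathbf x_{j,i}-\sigma_i)$ to first order. If $G_{j-1}$ has a nonzero derivative in $\mathbf x_{j,i}$, then all children of this node are verified, so $\hat\sigma=\sigma_i$.

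Consequently, every contribution to the derivative in a coordinate of $\mathbf x_{j,i}$ has the sign of that coordinate of $\mathbf x_{j,i}-\sigma_i$. There is no cancellation, so each contribution is at most $g'\Lambda^j$ in magnitude. This gives two facts.

1. If $\tau_j\ge i+1/8$, then $W_{j,i}\notin[1/4,3/4]$. Indeed, $S'\ge S(1-S)$ implies $\|\nabla W_{j,i}\|_1\ge W_{j,i}(1-W_{j,i})$, and the left-hand side is $O(hg')$.
2. If $|\tau_j-i|\le1/8$ with $i\in[n]$, then $V_i=1$. Indeed, $A_{j-1}=1$, so $W_{j-1,n}\ge1/4$ by induction. A coordinate more than $1/8$ from its target would receive a contribution $\Omega(h^{-2}\Lambda^j)$ from $G_{j-1}$.

Set $W_{j,0}=1$ and $W_{j,n+1}=0$. Direct differentiation gives $\partial_{\tau_j}(U-G_j)=1-2W^*$, where

$$W^*=1-\rho'(\tau_j-1)+\sum_{i=1}^n\omega'(\tau_j-i)W_{j,i}.$$

The value $W^*$ equals $W_{j,i}$ on $[i+\frac18,i+\frac78]$, and it lies between $W_{j,i}$ and $W_{j,i-1}$ when $|\tau_j-i|\le\frac18$. It is $1$ for $\tau_j\le\frac78$ and $0$ for $\tau_j\ge n+\frac98$.

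Wherever the distance penalty on $\tau_j$ is active, its derivative has the sign of $1-2W^*$. So (10) forces $W^*\in[1/4,3/4]$. Facts 1 and 2 exclude this when $\tau_j<n+\frac78$. Otherwise, $W_{j,n}\ge W^*\ge1/4$, which completes the induction.

Thus $W_{h-1,n}\ge1/4$. If $W_{h-1,n}\ge1/2$, then $\Gamma=0$. If not, then $\|\nabla W_{h-1,n}\|_1\ge3/16$. The same sign argument bounds the contribution $\Phi\nabla\Gamma$ in the top registers, and gives $\sqrt\Gamma=O(hg')$.

In both cases, the partial derivatives of $\Gamma\Phi$ at level $j$ are $O(hg'\Lambda^j)$, so every distance in $\Psi$ is $O(hg')$. Together with $|y-Y|=O(g)$, this proves (11).

*Step 4: the pool.* Replace each variable $u$ of level $j$ by $\Lambda^{-j/2}u$, and call the result $F_{\boldsymbol\xi}$. Terms of weight $\Lambda^j$ involve only levels $j$ and above, and $\Gamma$ involves only the top level. Hence $F_{\boldsymbol\xi}$ is $h^{O(1)}$-smooth for every bit string $\boldsymbol\xi$. For well-formed tables, (11) gives $F_{\boldsymbol\xi}\le h^{O(1)}\Lambda^h\|\nabla F_{\boldsymbol\xi}\|^2$.

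The input bits occur only in the terms $\varphi(y-Y)$, and the translates of $\tilde\psi$ have disjoint supports. So $F_{\boldsymbol\xi}=F_{\mathbf 0}+\sum_l\xi_lH_l$ for fixed functions $H_l$, all but at most $d$ of which vanish near any given point. For $c_l\in\{-1,0,1\}$, the sum $\sum_lc_lH_l$ is a difference of two functions $F_{\boldsymbol\xi}$, so it is also $h^{O(1)}$-smooth.

Let $R=\min\{\kappa,b^{1/3}\kappa^{2/3}\}$. Choose $n$ with $C_0\le n^{\eta/4}$, and let $h$ be the largest integer with $n^h\le R^{1-\eta/2}$. The input has $hMn^h=o(\kappa)$ bits and $b\ge\ln\kappa$. We can therefore apply Lemma 1 with $\Omega(b/h)$ blocks and $|\mathcal C|\le e^b$, obtaining an amplitude $2\gamma$ with

$$1/\gamma\le h^{O(1)}\max\{1,\sqrt{n^h/b}\}.$$

The pool is $\{\gamma F_{\mathbf 0}+\sum_lc_lH_l:\mathbf c\in\mathcal C\}$. From its own bits, each worker builds a data set whose mean coefficients are $2\gamma$ times those bits, and zero elsewhere. Then $f=\gamma F_{\boldsymbol\xi}$. For large $\kappa$, the condition number is at most

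$$h^{O(1)}\Lambda^h/\gamma\le R\max\{1,\sqrt{R/b}\}\le\kappa,$$

and scaling gives the prescribed $L$.

Both workers can simulate the driver with public coins. A germ query costs at most $d$ bits. By Step 1, $dT+B=\Omega(n^h)$, and so $T+B\ge R^{1-\eta}$ for large $\kappa$. ∎

## 5 Conclusion and Future Work

When the loss is known, messages of size $O(d)$ suffice for global super-linear convergence under arbitrary data distribution and without Hessians. The optimal exponents of the condition number for derivative-based methods become $2/3$, $2/5$ and $1/3$.

These results concern communication, and we have not tested RENO numerically. Three questions remain. First, the driver keeps one weight per pool member, so the full pool is impractical for long records. It would be useful to identify losses for which (4) can be solved implicitly. Second, our parameter choices use $L$, $\delta$ and, for acceleration, $\mu$, and we solve (4) exactly. Finally, we have proved the two convex lower bounds only for derivative-based methods. Whether they hold for arbitrary messages of size $O(d)$ is open.

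## References

[1] R. Crane and F. Roosta. DINO: Distributed Newton-type optimization method. ICML, 2020.

[2] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[4] P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT, 2023.

[5] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[6] Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.

[7] S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. NeurIPS, 2018.

[8] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

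[9] B. Woodworth, K. Mishchenko and F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. ICML, 2023.

[10] Y. A. Sokolov et al. Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity. arXiv:2609.21878, 2026.

[11] R. Jiang, Q. Jin and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. COLT, 2023.

[12] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. NeurIPS, 2023.

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.

[14] B. Zhao, K. R. Mopuri and H. Bilen. Dataset condensation with gradient matching. ICLR, 2021.

[15] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

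[16] J. Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.

[17] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[18] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[20] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[21] Y. Babichenko, S. Dobzinski and N. Nisan. The communication complexity of local search. STOC, 2019.

[22] N. Bitansky and I. Gerichter. On the cryptographic hardness of local search. ITCS, 2020.

[23] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.
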